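\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CF}{\mathcal{C}(F)}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\sgn}{sign}

\title{One Hidden Layer Is Universal for the Morse Theory of Generic ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section{Introduction}

Two questions recur in the theory of ReLU neural networks: what an architecture is able to express, and how much work it takes to find out what a given network $F$ does express. Both have been studied through the topology of the decision regions $F_{\le a}=F^{-1}(-\infty,a]$. In a fixed input dimension, the Betti numbers of these sets can grow exponentially with the size of a deep network, but only polynomially if there is one hidden layer \cite{EG}.

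Piecewise linear (PL) Morse theory gives a finer description. A network is affine on the cells of its canonical polyhedral complex \cite{GL}. If it is generic and has no flat cells, the topology of $F_{\le a}$ changes only at certain critical vertices \cite{GLM}. Brooks and Masden \cite{BM} built a discrete gradient vector field with one critical cell for each critical vertex, and showed how to evaluate it locally from the weights. Their motivation was computational: the polyhedral complex is exponentially large, whereas the Morse complex may be very small.

This raises two problems. Which Morse complexes occur for small networks of a given depth? And does a small Morse complex make the topology easy to compute? We show that, once the input dimension is allowed to grow, one hidden layer already produces every Morse filtration on a cube that a small Boolean circuit can describe. It follows that the second question has a negative answer unless $\mathrm{P}=\mathrm{PSPACE}$.

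\subsection{Contributions and Related Work}

We work with coercive networks, that is, those whose decision regions are all bounded. The networks produced below have one hidden layer, hyperplanes in general position, no flat cells, and distinct values at their vertices. Thus \cite{BM} applies to them, and their Morse theory is unchanged on an open set of weights.

\begin{enumerate}
\item \textit{Depth can be traded for dimension} (Theorem~\ref{thm:flatten}). A generic coercive PL Morse network of any depth can be converted, in polynomial time, into a network with one hidden layer. The critical vertices correspond bijectively, with equal indices and nearly equal values, and the decision regions are homotopy equivalent.
\item \textit{Every succinct discrete Morse function occurs} (Theorem~\ref{thm:universal}). The same conclusion holds if we start from a discrete Morse function on the $3^n$ faces of a cube, given by a Boolean circuit. This is a converse to the passage in \cite{BM} from networks to locally computable discrete gradients.
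\item \textit{Five critical vertices are already intractable} (Theorem~\ref{thm:pspace}). Deciding whether a decision region is connected is PSPACE-complete for one hidden layer and exactly five critical vertices, even when these are supplied. The number five is optimal.
\end{enumerate}
We also show that gradient paths can be exponentially long when there is a single critical vertex, and that simple connectivity is undecidable with a bounded number of them.

For one hidden layer, deciding whether a network takes a positive value is NP-hard \cite{FGS}, and counting linear regions is hard as well \cite{SHR}. PSPACE-hardness is classical for reachability in configuration spaces \cite{Reif}, for connectivity of Boolean solution sets \cite{GKMP}, and for predicting the outcome of local search \cite{PSY}. These results place no bound on the number of critical points, so they leave room for algorithms which are efficient whenever the Morse complex is small. Likewise, a discrete Morse function can be represented by a PL function on a barycentric subdivision \cite{Bloch}, but this gives no small network.

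Several ingredients of our proofs are known. Turning neurons into variables and enforcing their equations by exact penalties is an established device in optimization; see \cite{CHP}. Our formal gradients are those of automatic differentiation \cite{BP}, and our perturbations follow \cite{EM,EC}. The closest work in method is that of Fearnley, Goldberg, Hollender and Savani \cite{FGHS}. They simulate PL circuits by quadratic programs with hierarchically weighted penalties, and they design circuits whose gradients survive small errors in the gates. Their reduction does not control the number of stationary points.

That control is the main difficulty here. The exact penalty network is degenerate, and putting it in general position splits each crease into a thin, steep step. A step which opposes the slope of $F$ can create spurious critical vertices, at exponentially many places. Our solution is to let the network compute its own $\nabla F$-orientation, by the local method of \cite{BM}, and use it to steer the steps.

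\subsection{Outline}

Section~\ref{sec:background} collects the tools. Section~\ref{sec:flatten} removes depth, and Section~\ref{sec:universal} realizes discrete Morse functions. Section~\ref{sec:computation} draws the computational consequences, and Section~\ref{sec:conclusion} discusses limitations.

\section{Background: ReLU Circuits and Morse Theory}
\label{sec:background}

We write $p_+=\max\{0,p\}$. Parameters given to or produced by algorithms are rational and written in binary. We call a number \textbf{short} if its bit length is polynomial in the size of the input.

\subsection{The canonical polyhedral complex and its critical vertices}

It is convenient to allow arbitrary skip connections in the networks we start from.

\begin{definition}[ReLU Circuit, Shallow Network]
A \textbf{circuit} on $\R^n$ with $N$ neurons consists of affine forms $u_j(x,y_1,\dots,y_{j-1})$, $1\le j\le N$, and an affine form $A(x,y)$. Define recursively $y_j(x)=u_j(x,y(x))_+$. The circuit computes $F(x)=A(x,y(x))$, and its \textbf{node maps} are $u_j(x)=u_j(x,y(x))$. Neuron $j$ \textbf{vanishes} at $x$ if $u_j(x)=0$, and is \textbf{active} if $u_j(x)>0$.

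A \textbf{shallow network} is a circuit $G(z)=c+\sum_{i=1}^m a_i\ell_i(z)_+$ with all $\ell_i$ affine, that is, a network of architecture $(n,m,1)$.
\end{definition}

The points with a given sign sequence $(\sgn u_j(x))_j$ form a relatively open convex polyhedron. The closures of these sets are the cells of the \textbf{canonical polyhedral complex} $\CF$. The faces of a cell are the cells whose sign sequences are obtained from its own by replacing entries with zeros.

\begin{definition}[Morse Circuit, Generic Shallow Network]
A circuit is \textbf{Morse} if
\begin{enumerate}
\item[(M1)] the sign sequence of each $k$-cell has exactly $n-k$ zeros;
\item[(M2)] $F$ is nonconstant on each cell of positive dimension;
\item[(M3)] $F$ is coercive: $F(x)\to\infty$ as $|x|\to\infty$.
\end{enumerate}
A shallow network is \textbf{generic} if any $n$ of its hyperplanes meet in exactly one point, no $n+1$ of them meet, and its values at the vertices are distinct.
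\end{definition}

Condition (M1) holds for the generic supertransversal networks of \cite{Masden,BM}. Their combinatorial regularity can be expressed as a normal form.

\begin{lemma}[Cf.\ \cite{GLM,Masden}]\label{lem:normal}
Let $F$ be a Morse circuit, and let $J$ be the set of neurons vanishing at $x_*$. The functions $\zeta_j=u_j(x)$, $j\in J$, together with suitable affine functions $w$, are PL coordinates centered at $x_*$, in which
\[
F=F(x_*)+\lambda(w)+\sum_{j\in J}\phi_j(\zeta_j),\qquad
\phi_j(\zeta)=\alpha_j\zeta+(\beta_j-\alpha_j)\zeta_+ ,
\]
with $\lambda$ linear. If $x_*$ is a vertex, there is no $w$, and all $\alpha_j,\beta_j$ are nonzero.
\end{lemma}

\begin{proof}
Near $x_*$ the neurons outside $J$ act linearly. Substituting for them gives $u_j=\ell_j(x)+\sum_{i\in J,\,i<j}c_{ji}y_i$ for $j\in J$, with $\ell_j$ affine and zero at $x_*$. The cell of $x_*$ is locally the common zero set of the $\ell_j$, so they are independent by (M1). Complete them to affine coordinates $(\ell,w)$. The triangular formulas $\ell_j=\zeta_j-\sum_i c_{ji}y_i$, with $y_i=(\zeta_i)_+$, show that $(\zeta,w)$ are coordinates. Substituting them in $A$ gives
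\begin{equation}\label{eq:normal}
A=F(x_*)+\lambda(w)+\sum_{j\in J}\bigl(\alpha_ju_j+(\beta_j-\alpha_j)y_j\bigr).
\end{equation}
At a vertex, $\alpha_j$ and $\beta_j$ are slopes along edges, so (M2) applies.
\end{proof}

A vertex is \textbf{critical} if $\alpha_j\beta_j<0$ for every $j\in J$. Its \textbf{index} is then the number of $j$ with $\beta_j<0$. In a shallow network $\beta_j-\alpha_j=a_j$, so the index counts the vanishing neurons of negative output weight. We use the basic facts of PL Morse theory in the following form.

\begin{lemma}[{\cite[Section 2]{BB}}, \cite{GLM}]\label{lem:morse}
Let $F$ be a Morse circuit. Then $F_{\le a}$ deformation retracts onto the union of the cells it contains. If $[a,b]$ contains no critical value, $F_{\le a}\hookrightarrow F_{\le b}$ is a homotopy equivalence. If it contains exactly one, $c\in(a,b)$, then up to homotopy $F_{\le b}$ is obtained by attaching to $F_{\le a}$ one $k$-cell for each critical vertex of index $k$ and value $c$.
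\end{lemma}

We also use the \textit{two-out-of-six property}: if both composites of consecutive maps in $Y_1\to Y_2\to Y_3\to Y_4$ are homotopy equivalences, then so are the three maps.

\subsection{Formal gradients}

Our intermediate circuits are degenerate. The next notion locates the places where their perturbations can have critical vertices.

\begin{definition}[Formal Gradient, Stationary Point, cf.\ \cite{BP}]
For $t\in[0,1]^N$, let $\nabla_tF$ be the gradient of the affine function obtained by setting $y_j=t_ju_j$ throughout the circuit. It is a \textbf{formal gradient at $x$} if $t_j=1$ whenever $u_j(x)>0$ and $t_j=0$ whenever $u_j(x)<0$. The point $x$ is \textbf{stationary} if some formal gradient at $x$ is zero.
\end{definition}

Every one-sided directional derivative of $F$ is given by some formal gradient. A critical vertex of a Morse circuit is stationary: in \eqref{eq:normal}, choose $t_j$ with $\alpha_j+(\beta_j-\alpha_j)t_j=0$.

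We implement $\min(p,q)$ as $p-(p-q)_+$, and likewise $\max$. A formal gradient of an iterated minimum or maximum is then a convex combination of formal gradients of the terms attaining it.

To simulate Boolean circuits, put $\theta(p)=(3p-1)_+-(3p-2)_+$. We use input bits of the form $\theta(p)$ and implement NAND by $\theta(2-b-b')$. All wires lie in $[0,1]$. Wherever all the input arguments $p$ avoid $[\frac13,\frac23]$, none of these neurons vanishes, and every wire is correct, locally constant, and has formal gradient zero.

\begin{definition}[Walls]
A circuit is \textbf{walled} by the box $B=\prod_i[-R_i,R_i]$ if it has the form $F=F_0+W$, where
\[
W(x)=\Lambda\sum_i\bigl((x_i-R_i)_++(-x_i-R_i)_+\bigr)
\]
and $\Lambda\ge 1+\|\nabla_tF_0\|_\infty$ for every $t$ with entries in $[0,1]$.
\end{definition}

A short $\Lambda$ always suffices. For a walled circuit, all stationary points lie in $B$, and moving a point straight to its nearest point in $B$ lowers $F$ by at least the distance travelled.

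\begin{lemma}\label{lem:stable}
Let $F$ be walled, let $U$ be a neighborhood of its stationary set, and let $T\in\R$. Every circuit $F'$ whose parameters are close enough to those of $F$ is coercive and has all its stationary points in $U$. The sets $F'_{\le T}$ lie in a common compact set.
\end{lemma}

\begin{proof}
The output and the node maps change by $o(1)(1+|x|)$, and $\nabla_tF$ changes by $o(1)$, uniformly in $t$. Since $F$ grows linearly, this gives coercivity and the last claim. If $\max_i|x_i|/R_i\ge2$ and the maximum is attained at $i$, the two walls in coordinate $i$ keep their signs at $x$, so $x$ is not stationary for $F'$. Thus the stationary points remain bounded. If the parameters converge to those of $F$ and $(x,t)$ converges, the conditions defining a stationary point pass to the limit.
\end{proof}

\subsection{Generic perturbations in polynomial time}

A statement about positive parameters $\eps_1,\eps_2,\eps_3$ holds \textbf{eventually} if it holds for all small $\eps_1$, then all small $\eps_2$ depending on $\eps_1$, and then all small $\eps_3$ depending on both. We use the same word for fewer parameters.

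\begin{lemma}\label{lem:generic}\;
\begin{enumerate}
\item In any circuit, add $\eps^j$ to the bias of neuron $j$ and $\sum_i\eps^ix_i$ to the output. Eventually (M1) and (M2) hold.
\item Let $G$ be a shallow network on $\R^n$ such that, for all nearby parameters, at least $n$ neurons are active at every point. Add $\eps_2(i^n+\sum_k i^{k-1}z_k)$ to $\ell_i$ and $\eps_3^{\,i}$ to $a_i$. Eventually the network is generic and satisfies (M1) and (M2).
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix a sign sequence with zero set $J$. On its cell, $u_j$ is an affine function whose linear part is independent of $\eps$ and whose constant term is a monic polynomial of degree $j$ in $\eps$. If the linear parts for $j\in J$ are dependent, some combination of these $u_j$ is a nonzero polynomial in $\eps$ alone, so the cell is eventually empty. Otherwise it is empty or has dimension $n-|J|$. The derivative of the output along a fixed nonzero vector parallel to the cell is a nonconstant polynomial in $\eps$.

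(2) The determinants expressing general position are polynomials in $\eps_2$ whose leading coefficients are Vandermonde determinants. They are eventually nonzero, which also gives (M1). Any $n$ active neurons now determine the point at which they are evaluated, so $z\mapsto(\ell_i(z)_+)_i$ is injective. Hence the values at any two given distinct points differ by a nonconstant polynomial in $\eps_3$. Apply this to all pairs of vertices, and to one pair of points in each cell of positive dimension.
\end{proof}

The \textbf{$L$-type} of a circuit records the sign sequences and dimensions of its cells, whether it is Morse, whether it is generic (if shallow), the direction of increase on each edge, and the relative order of the vertex values and of all rationals of bit length at most $L$. For a Morse circuit it determines the sign sequences and indices of the critical vertices. By Lemma~\ref{lem:morse} it also determines, up to homotopy equivalence, the nested family of sublevel sets at those rationals.

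\begin{lemma}[Cf.\ \cite{EM,EC}]\label{lem:effective}
Suppose the parameters of a circuit are rational polynomials in at most three variables $\eps_i$, with the degrees and $L$ given in unary. The $L$-type is eventually constant, and values $\eps_i\le2^{-L}$ having this type can be found in polynomial time.
\end{lemma}

\begin{proof}
For each sign sequence, the node maps and the output are affine functions whose coefficients are polynomials in the $\eps_i$, of polynomial degree and with short coefficients. Every item in the type is decided by ranks and by the solvability of linear systems of polynomial size with such coefficients. It is therefore decided by the signs of minors. After clearing denominators, these are finitely many integer polynomials of degree less than $D$ with coefficients at most $2^D$ in absolute value, where $D\ge L$ is polynomially bounded.

The eventual sign of a nonzero such polynomial is that of its term with the least exponent of $\eps_3$, then of $\eps_2$, then of $\eps_1$. Under $\eps_i=\eps^{D^{i-1}}$, distinct monomials remain distinct and this term becomes the one of lowest degree. It dominates the others at $\eps=2^{-D-2}$.
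\end{proof}

It thus suffices to prove that a conclusion holds eventually, provided that it depends only on the type.

\section{From Deep Networks to Generic Shallow Networks}
\label{sec:flatten}

Throughout this section, $F$ is a Morse circuit on $\R^n$ with $N$ neurons.

\subsection{Computing the $\nabla F$-orientation inside the network}

\begin{lemma}\label{lem:signs}
In polynomial time one can append neurons $N+1,\dots,N'$, not used by the output, and find affine forms $s_1,\dots,s_N$ in $y_{N+1},\dots,y_{N'}$, such that $|s_j(x)|\le1$ for all $x$. Moreover, at every vertex $v$ of the original complex $\CF$:
\begin{enumerate}
\item no new neuron vanishes, and every $s_j$ is constant near $v$;
\item $s_j(v)=\sgn\beta_j$ for each neuron $j$ which vanishes at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Cramer's rule there is a short $\gamma>0$ such that, at every vertex, each node map is either zero or at least $\gamma$ in absolute value. The bits $\theta(\pm u_j/\gamma)$ therefore encode the sign sequence of the vertex. From this sequence, the linear algebra in Lemma~\ref{lem:normal} computes the signs of the $\beta_j$ in polynomial time; compare \cite[Section 5]{BM}. Convert this algorithm to a Boolean circuit, simulate it as above, and rescale its outputs from $[0,1]$ to $[-1,1]$.
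\end{proof}

Cells and vertices of $\CF$ will continue to refer to the original $N$ neurons.

\subsection{The steered penalty network}

Let $n'=n+N'$, and let $\iota(x)=(x,y(x))\in\R^{n'}$. Choose a short $T$ exceeding all vertex values by at least $2$. Choose a short $R$ so that $Q=[-R,R]^n$ contains $F_{\le T}$ in its interior; this is possible because $F_{\le T}$ is a union of polytopes with short vertices. Finally, choose a short $R'$ with $|y_j(x)|<R'$ on $Q$, and put $B=Q\times[-R',R']^{N'}$.

We now regard $z=(x,y)$ as a free variable, so that $A$, $u_j$ and $s_j$ are affine in $z$. Let
\[
P(u,y)=y+2(-y)_++2(u-y)_+ .
\]
Then $P(u,u_+)=u_+$. The formal $y$-derivatives of $P$ equal $1$ for $y>u_+$, and are at most $-1$ for $y<u_+$. For $0<\eps\le1$ define
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi=A&+\sum_{j\le N}M_j\bigl[P(u_j,y_j)-(u_j-\eps s_j)_+\bigr]\\
&+\eps\sum_{j>N}M_j\bigl[P(u_j,y_j)-(u_j)_+\bigr]+W .
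\end{split}
\end{equation}
Writing $\partial_j=\partial/\partial y_j$, we choose short constants, first $M_N,\dots,M_1$ and then $M_{N'},\dots,M_{N+1}$, with
\begin{align*}
M_j&\ge1+|\partial_jA|+2\sum_{j<k\le N}M_k|\partial_ju_k| &&(j\le N),\\
M_j&\ge1+\sum_{k\le N}M_k|\partial_js_k|+2\sum_{k>j}M_k|\partial_ju_k| &&(j>N).
\end{align*}
For $j\le N$ we also require $M_j>|\alpha_j|$ at every vertex where neuron $j$ vanishes. Cramer's rule gives a short bound for these slopes.

Three adjustments complete the definition. First, the affine summand $\ell$ of \eqref{eq:Phi} is replaced by $(\ell+C)_+-C$, with $C$ so large that this neuron is active on $B$ for every $\eps\le1$. Second, we add $n'$ copies of each of the neurons $C+z_1,\dots,C+z_{n'}$ and $C-\sum_iz_i$, with output weight zero, enlarging $C$ so that they too are active on $B$. The maximum of these $n'+1$ functions is at least $C+\|z\|_\infty/n'$, so the hypothesis of Lemma~\ref{lem:generic}(2) holds. Third, $W$ is chosen so that $\Phi$ is walled by $B$ for every $\eps\le1$. The result is a shallow network on $\R^{n'}$.

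\begin{remark}
For $x\in Q$ we have
\begin{equation}\label{eq:graph}
\Phi(\iota(x))=F(x)+\sum_{j\le N}M_j\bigl[u_j(x)_+-(u_j(x)-\eps s_j(x))_+\bigr]=F(x)+O(\eps).
\end{equation}
The $j$th summand is a steep step along the $j$th bent hyperplane, whose direction is selected by $s_j$. The neurons computing $s_j$ will acquire steps of their own after perturbation. These need no steering, because their slopes carry the factor $\eps$.
\end{remark}

\begin{lemma}\label{lem:retract}
For small $\eps$, every stationary point of $\Phi$ lies in $\iota(Q)$. Let $\pi(x,y)$ be the point of $Q$ nearest to $x$. There is a homotopy from the identity of $\R^{n'}$ to $\iota\pi$ along which $\Phi$ does not increase.
\end{lemma}

\begin{proof}
Each bracket in \eqref{eq:Phi} has formal derivative in $[-1,2]$ with respect to its argument $u_k$. By the choice of the $M_j$, for small $\eps$ the term $P(u_j,y_j)$ dominates every formal $y_j$-derivative of $\Phi-W$ on $B$, as long as $y_j\ne(u_j)_+$. This derivative then has the sign of $y_j-(u_j)_+$.

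Suppose $z\in B\setminus\iota(Q)$, and let $j$ be least with $y_j\neq(u_j)_+$. Then $(u_j)_+=y_j(x)$ lies in $(-R',R')$, so any contribution of $W$ has the same sign as well. Hence $z$ is not stationary.

For the homotopy, first move to the nearest point of $B$. Then move $y_1,y_2,\dots$ in turn linearly to $y_1(x),y_2(x),\dots$.
\end{proof}

\begin{lemma}\label{lem:stationary}
For small $\eps$ there are points $p_v=\iota(v)+O(\eps)$, one for each critical vertex $v$ of $F$, which include all stationary points of $\Phi$. Exactly $n'$ neurons of $\Phi$ vanish at $p_v$. The number of these with negative output weight is the index of $v$.
\end{lemma}

\begin{proof}
By compactness of $Q$, it suffices to treat stationary points $\iota(x)$ with $x$ in a small neighborhood of a fixed $x_*\in Q$, this neighborhood being independent of $\eps$. We use the notation of Lemma~\ref{lem:normal} at $x_*$.

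\textit{A necessary inequality.} Move $x$ with bounded velocity, and let a dot denote the right derivative along the lifted path in $\iota(\R^n)$. Pair the zero formal gradient with the velocity of the lifted path. In $P$ and $W$ all neurons have positive coefficients, so the formal derivatives of these terms are at most their true right derivatives. Also $P(u_j,y_j)=(u_j)_+$ along the path.

Let $t_j$ be the entry of $t$ at the negative neuron in the $j$th bracket. For $j\le N$ outside $J$, the functions $u_j$ and $u_j-\eps s_j$ have the same nonzero sign, so this bracket contributes only $\eps M_jt_j\dot s_j$. We obtain
\begin{equation}\label{eq:test}
0\le\dot F+\sum_{j\in J}M_j\bigl[((\zeta_j)_+)^{\textstyle\cdot}-t_j\dot\zeta_j\bigr]+\dot W+O(\eps).
\end{equation}
The error consists of the terms involving $\dot s_j$ and the brackets with $j>N$. If $x_*$ is a vertex, it is zero by Lemma~\ref{lem:signs}(1).

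\textit{If $x_*$ is not a vertex.} By (M3), $F$ attains its minimum over the cell of $x_*$ at a vertex $v$, and $F(v)<F(x_*)$ by (M2). Give $x$ the velocity $v-x_*$. It is parallel to the cell, so every $\zeta_j$ is constant and $\dot F=F(v)-F(x_*)$. It points into $Q$ at any nearby boundary point, because $v$ is interior to $Q$; so $\dot W=0$. This contradicts \eqref{eq:test} for small $\eps$.

\textit{If $x_*=v$ is a vertex.} Here $W=0$ nearby. Put
\[
\psi_j(\zeta)=\phi_j(\zeta)+M_j\bigl[\zeta_+-(\zeta-\eps\sgn\beta_j)_+\bigr].
\]
Apply \eqref{eq:test} to the motions which change only $\zeta_j$, in each of the two directions. If $\zeta_j\ne\eps\sgn\beta_j$, we get $\psi_j'(\zeta_j-)\le0\le\psi_j'(\zeta_j+)$. If $\zeta_j=\eps\sgn\beta_j$, we get that a convex combination of these two derivatives is zero. In both cases zero lies between them. The successive slopes of $\psi_j$ are
\[
\begin{array}{lll}
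\alpha_j,\ \ \beta_j+M_j,\ \ \beta_j, &\text{with breakpoints } 0,\ \eps, &\text{if }\beta_j>0,\\[2pt]
\alpha_j,\ \ \alpha_j-M_j,\ \ \beta_j, &\text{with breakpoints } -\eps,\ 0, &\text{if }\beta_j<0.
\end{array}
\]
The middle slope always has the sign of $\beta_j$. Hence $\alpha_j\beta_j<0$, and $\zeta_j$ is the first breakpoint. As this holds for all $j\in J$, the vertex $v$ is critical and $x$ is uniquely determined. For each critical $v$, let $p_v$ be the lift of this point.

\textit{The neurons vanishing at $p_v$.} Let $v$ have index $k$. For each $j\le N'$, exactly one of the two neurons in $P(u_j,y_j)$ vanishes, unless $u_j=0$, when both do. The latter happens precisely for the $n-k$ indices $j\in J$ with $\beta_j>0$. The negative neuron vanishes precisely for the $k$ indices $j\in J$ with $\beta_j<0$. No other neuron vanishes, so the total is $N'+(n-k)+k=n'$.
\end{proof}

\subsection{Passing to general position}

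\begin{theorem}\label{thm:flatten}
Given a Morse circuit $F$ and a rational $\delta>0$, one can construct in polynomial time a generic shallow Morse network $G$ with the following properties.
\begin{enumerate}
\item There is an index-preserving bijection $v\mapsto\hat v$ from the critical vertices of $F$ to those of $G$, computable in polynomial time, with $|G(\hat v)-F(v)|<\delta$.
\item For all $a$ at distance at least $\delta$ from the critical values of $F$, there are homotopy equivalences $F_{\le a}\simeq G_{\le a}$, compatible with inclusions.
\end{enumerate}
\end{theorem}

\begin{proof}
We may shrink $\delta$, keeping it short, so that it is less than $1$ and less than a third of every gap between distinct vertex values. Take $\eps=\eps_1$ in \eqref{eq:Phi}, and obtain $G$ from $\Phi$ by Lemma~\ref{lem:generic}(2). We first show that the conclusions hold eventually.

\textit{There are no extra critical vertices.} By Lemmas~\ref{lem:stable} and~\ref{lem:generic}, $G$ is generic and Morse, and its critical vertices lie in arbitrarily small neighborhoods of the $p_v$. In such a neighborhood only the $n'$ neurons of Lemma~\ref{lem:stationary} can vanish. So it contains at most one vertex $\hat v$, their common zero. If $\hat v$ is critical, it has the index of $v$. By \eqref{eq:graph}, we may assume that $|G-F(v)|<\delta/2$ throughout the neighborhood.

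\textit{The sublevel sets agree.} Put $\eta=\delta/10$. By \eqref{eq:graph} and Lemmas~\ref{lem:stable} and~\ref{lem:retract}, eventually
\begin{equation}\label{eq:interleave}
G\circ\iota\le F+\eta\ \text{ on }F_{\le T},\qquad F\circ\pi\le G+\eta\ \text{ on }G_{\le T},
\end{equation}
and the homotopy of Lemma~\ref{lem:retract} raises $G$ by at most $\eta$ when started in $G_{\le T}$. Neither function has a critical value above $T-1$, so it suffices to treat $a\le T-1$. Consider
\[
F_{\le a-\eta}\xrightarrow{\ \iota\ }G_{\le a}\xrightarrow{\ \pi\ }F_{\le a+\eta}\xrightarrow{\ \iota\ }G_{\le a+2\eta}.
\]
The first composite is an inclusion, and the second is homotopic to one. No critical value of $F$ or $G$ lies in $[a-\eta,a+2\eta]$. By Lemma~\ref{lem:morse} and two-out-of-six, $\iota$ is a homotopy equivalence. It commutes with inclusions, which proves (2).

\textit{No critical vertex is lost.} Suppose $F$ has $r$ critical vertices of value $c$. Then
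\[
H_*(G_{\le c+\delta},G_{\le c-\delta})\cong H_*(F_{\le c+\delta},F_{\le c-\delta})
\]
has total rank $r$. So $G$ has at least $r$ critical vertices in this range, and all $r$ possible vertices $\hat v$ occur and are critical.

These conclusions depend only on the $L$-type of $G$, for a polynomially bounded $L$. Lemma~\ref{lem:effective} therefore supplies the parameters. The proof of Lemma~\ref{lem:stationary} lists the neurons vanishing at $\hat v$, so $\hat v$ is found by solving a linear system.
\end{proof}

\begin{remark}
The dimension has to grow. A shallow network of width $m$ on $\R^{n'}$ has at most $\binom{m}{n'}$ vertices, whereas iterated tent maps give Morse circuits with $2^{\Omega(N)}$ critical vertices. Polynomial width thus forces $n'=\Omega(N/\log N)$.
\end{remark}

\section{Realizing Discrete Morse Functions by ReLU Networks}
\label{sec:universal}

We identify a face of $I^n=[-1,1]^n$ with its barycenter $\sigma\in\{-1,0,1\}^n$. Its dimension is the number of zero entries.

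\begin{definition}[Discrete Morse Function, cf.\ \cite{Forman}]
A \textbf{discrete Morse function} on a subcomplex $X$ of $I^n$ is a function $f$ from its faces to $\{0,\dots,T\}$ such that $\sigma\subseteq\tau$ implies $f(\sigma)\le f(\tau)$, and each face is comparable with at most one other face of the same value. Two such faces are \textbf{paired}, and their dimensions differ by one. Unpaired faces are \textbf{critical}. We write $X_a$ for the union of the faces with $f\le a$.
\end{definition}

An integer-valued function in Forman's sense takes this form, with the same gradient and level subcomplexes, when both members of each pair are given the smaller of their two values.

In this section $X=I^n$, and $f$ is given by a Boolean circuit, so $T$ may be exponentially large. Proper subcomplexes are treated in Lemma~\ref{lem:fill}.

\subsection{A piecewise linear model}

Call a face \textbf{principal} if it is critical or is the larger member of a pair. Let $\sigma^*$ be $\sigma$ if $\sigma$ is principal, and its partner otherwise. Put
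\[
\mu=\frac1{20},\qquad \nu=\frac1{100n},\qquad K=8(T+1)+\frac{4n}{\nu}.
\]
If a principal face $\tau$ is paired with $\tau+\vs e_k$, where $\vs=\pm1$, set $k(\tau)=k$ and $g_\tau(x)=\mu\vs x_k$. If it is critical, set $k(\tau)=0$ and $g_\tau=0$. For $x\in I^n$ define
\begin{gather*}
D_\sigma(x)=\max\bigl(\{0\}\cup\{\tfrac34-\sigma_lx_l:\sigma_l\ne0\}\bigr),\\
L_\tau=f(\tau)+KD_\tau+g_\tau,\qquad E=\min_{\tau\text{ principal}}L_\tau .
\end{gather*}
Thus each principal face contributes a plateau at height about $f(\tau)$, which slopes down away from its partner.

Call $\tau$ \textbf{minimizing} at $x$ if $L_\tau(x)=E(x)$. The whole cube is principal, so $E\le T+\mu$. It follows that a minimizing face satisfies
\begin{equation}\label{eq:close}
D_\tau(x)<\tfrac18,\qquad\text{and hence}\qquad \tau_lx_l>\tfrac58\ \text{ whenever }\tau_l\ne0 .
\end{equation}

Although $E$ is a minimum of exponentially many terms, a minimizing face can be read from $x$ with a margin for error.

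\begin{lemma}\label{lem:E}
In polynomial time one can build a circuit which equals $E$ on $I^n$. Each of its formal gradients at $x\in I^n$ is within $\nu/4$, in the maximum norm, of a convex combination
\[
\sum_{\tau\text{ minimizing}}\lambda_\tau\,(K\xi_\tau+\nabla g_\tau),
\]
where $\xi_\tau$ is a subgradient of the convex function $D_\tau$ at $x$.
\end{lemma}

\begin{proof}
Put $d_{l,\vs}=(\frac34-\vs x_l)_+$.

\textit{The margin.} Let $\tau$ be minimizing at $x$, and let $l\ne k(\tau)$. If $\tau_l=\vs$, then $d_{l,\vs}\le D_\tau$. We claim that otherwise $d_{l,\vs}>D_\tau+\frac1{2K}$. For $\tau_l=-\vs$ this follows from \eqref{eq:close}. For $\tau_l=0$, the facet $\sigma=\tau+\vs e_l$ is not paired with $\tau$, so $f(\sigma^*)\le f(\tau)-1$. Also $D_{\sigma^*}\le D_\sigma=\max(D_\tau,d_{l,\vs})$. If the claim failed, we would have $L_{\sigma^*}\le L_\tau-1+\frac12+2\mu<L_\tau$.

\textit{The candidates.} We build one subcircuit for each choice of $k\in\{0,\dots,n\}$ and of $d$ among the $2n+1$ functions $0$ and $d_{l,\vs}$. For $l\ne k$, let
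\[
p_{l,\vs}=2K(d_{l,\vs}-d),\qquad \sigma_l=\theta(p_{l,-1})-\theta(p_{l,1}),
\]
and let $\sigma_k=0$ if $k\ne0$. From the bits $\theta(p_{l,\vs})$, a Boolean circuit finds $\tau=\sigma^*$. It outputs the binary digits of $f(\tau)$, bits $b_{l,\vs}$ indicating that $\tau_l=\vs$, and bits $c_{l,\vs}$ indicating that $g_\tau=\mu\vs x_l$. On $I^n$ we then compute $L_\tau$ using
\begin{align*}
D_\tau&=\max\bigl(0,\ \max_{l,\vs}(\tfrac34-\vs x_l-3+3b_{l,\vs})\bigr),\\
g_\tau&=\mu\sum_{l,\vs}\bigl((\vs x_l-2+4c_{l,\vs})_+-2c_{l,\vs}\bigr).
\end{align*}
To this we add, for each $p=p_{l,\vs}$, the two penalties
\[
\frac{\nu}{32nK}\bigl(p_+-2(p-\tfrac12)_++(p-1)_+\bigr)
\quad\text{and}\quad
(T+n+1)\bigl(\theta(2p)-\theta(2p-1)\bigr).
\]
Both are nonnegative. The first is positive exactly on $(0,1)$. The second is supported in $[\frac16,\frac56]$ and equals $T+n+1$ on $[\frac13,\frac23]$. Call the sum a candidate. Our circuit outputs the minimum of the candidates.

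\textit{Correctness.} If some $p$ lies in $[\frac13,\frac23]$, the candidate is at least $T+n+1-4n\mu>E$, since all wires lie in $[0,1]$. Otherwise it is $L_\tau$ plus penalties, for some principal $\tau$. So every candidate is at least $E$. If $\tau$ is minimizing, the candidate with $k=k(\tau)$ and $d(x)=D_\tau(x)$ has every $p$ outside $(0,1)$ and reads $\sigma=\tau$, by the margin. It therefore equals $E(x)$.

Conversely, a candidate equal to $E(x)$ has every $p$ outside $(0,1)$, and its face $\tau$ is minimizing. Its Boolean wires and its second penalties have formal gradient zero. Its at most $2n$ first penalties contribute at most $2n\cdot4K\cdot\nu/(32nK)=\nu/4$ to each coordinate. The rule for formal gradients of minima and maxima finishes the proof.
\end{proof}

Using this circuit for $E$, define
\[
F_0(x)=E(x)+\nu\sum_l(1-|x_l|)+W(x),
\]
walled by $I^n$, where $|x_l|$ is computed as $2(x_l)_+-x_l$. Write $F_0=E+\sum_l\omega(x_l)$. The function $\omega$ has breakpoints $-1,0,1$ and successive slopes $\nu-\Lambda$, $\nu$, $-\nu$, $\Lambda-\nu$.

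\begin{lemma}\label{lem:barycenters}
Every stationary point of $F_0$ is the barycenter of a critical face. At such a barycenter, every formal gradient of $E$ has maximum norm at most $\nu/4$.
\end{lemma}

\begin{proof}
Let $x$ be stationary, so $x\in I^n$. Take $\lambda_\tau$ and $\xi_\tau$ from Lemma~\ref{lem:E}, put $\xi=\sum\lambda_\tau\xi_\tau$, and let $\omega'_l$ be the formal derivative used for $\omega(x_l)$.

\textit{One face carries almost all the weight.} By \eqref{eq:close}, the $l$th entry of $\xi_\tau$ can be nonzero only if $\frac58<|x_l|\le\frac34$, and then its sign is $-\sgn x_l$. For such $l$, stationarity gives $K|\xi_l|\le\mu+\nu+\nu/4<1$. There is no cancellation among the $\xi_\tau$, and $\|\xi_\tau\|_1=1$ if $D_\tau(x)>0$. So the faces with $D_\tau(x)>0$ have total weight at most $n/K\le\nu/4$.

Let $\sigma_l=\sgn x_l$ if $|x_l|\ge\frac34$, and $\sigma_l=0$ otherwise. A face $\tau$ has $D_\tau(x)=0$ exactly when it contains $\sigma$. Among such principal faces only $\sigma^*$ can be minimizing, as all others have $f\ge f(\sigma)+1$. From now on let $\tau=\sigma^*$. It has weight at least $1-\nu/4$, so
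\begin{equation}\label{eq:balance}
\bigl|K\xi_l+(\nabla g_\tau)_l+\omega'_l\bigr|\le\nu/2\qquad\text{for all }l .
\end{equation}

\textit{The coordinates $l\ne k(\tau)$.} If $0<|x_l|<1$, then $\omega'_l=-\nu\sgn x_l$, and $\xi_l$ is zero or has the same sign. This contradicts \eqref{eq:balance}. Hence $x_l=\sigma_l=\tau_l$. If $\tau$ is critical, we conclude that $x=\tau$.

\textit{The paired coordinate.} Otherwise we may assume by symmetry that $\tau$ is paired with $\tau+e_k$. As $\sigma$ is one of these two faces, $x_k>-\frac34$, and so $\omega'_k\ge-\nu$. Since $\mu>3\nu/2$, \eqref{eq:balance} forces $\xi_k<0$. Thus some minimizing face $\tau'$ has $\tau'_k=1$. By \eqref{eq:close} its other nonzero entries agree with those of $\tau$, so it contains $\tau+e_k$. It is principal and differs from $\tau$, so $f(\tau')\ge f(\tau)+1$. Then
\[
L_{\tau'}(x)\ge f(\tau)+1-\mu>f(\tau)+\mu\ge L_\tau(x),
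\]
a contradiction.

Finally, at the barycenter of a critical face $\tau$, every minimizing face contains $\tau$ by \eqref{eq:close}, and so equals $\tau$. Both $D_\tau$ and $g_\tau$ vanish nearby, and Lemma~\ref{lem:E} gives the bound.
\end{proof}

\subsection{The realization theorem}

\begin{theorem}\label{thm:universal}
Given a Boolean circuit computing a discrete Morse function $f$ on $I^n$, one can construct in polynomial time a generic shallow Morse network $G$ with the following properties.
\begin{enumerate}
\item There is a bijection $\tau\mapsto\hat\tau$ from the critical faces of $f$ to the critical vertices of $G$, computable in polynomial time. The index of $\hat\tau$ is $\dim\tau$, and $|G(\hat\tau)-f(\tau)|<\frac14$.
\item For all integers $a$ there are homotopy equivalences $X_a\simeq G_{\le a+1/2}$, compatible with inclusions.
\end{enumerate}
\end{theorem}

\begin{proof}
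Obtain $F$ from $F_0$ by Lemma~\ref{lem:generic}(1). By Lemma~\ref{lem:stable}, $F$ is eventually a Morse circuit. We may assume $|F-F_0|\le0.01$ on a box containing $I^n$ and $F_{\le T+1}$.

\textit{Critical vertices.} By Lemmas~\ref{lem:stable} and~\ref{lem:barycenters}, these lie arbitrarily near barycenters of critical faces $\tau$. Formal gradients pass to limits, so near $\tau$ the perturbed circuit for $E$ and the added linear term together have formal gradients of norm less than $\nu/2$. A stationary point there must have each coordinate at the nearby breakpoint of the perturbed $\omega$. There is exactly one such point. It is a vertex by (M1), and the slopes of $F$ on its edges have the same signs as those of $\omega$. So it is critical, of index $\dim\tau$, and its value is eventually within $0.03$ of $f(\tau)$.

\textit{Sublevel sets.} Let $\rho(x)$ be the point of $I^n$ nearest to $2x$. On a face $\sigma$ we have $F_0\le f(\sigma)+\mu+n\nu=f(\sigma)+0.06$. Conversely, let $\tau$ be minimizing at $x\in I^n$. Then $f(\tau)\le F_0(x)+\mu$, and $\rho(x)\in\tau$ by \eqref{eq:close}. Along the segment from $x$ to $\rho(x)$ the function $D_\tau$ does not increase, so $F_0$ rises by at most $2\mu+n\nu=0.11$. A point outside $I^n$ can first be moved to its nearest point in $I^n$, which lowers $F_0$ and does not change $\rho$. Hence, for integers $a\le T$,
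\begin{equation}\label{eq:rho}
X_a\subseteq F_{\le a+1/10},\qquad \rho(F_{\le a+3/4})\subseteq X_a .
\end{equation}
In the sequence
\[
X_a\hookrightarrow F_{\le a+1/2}\xrightarrow{\ \rho\ }X_a\hookrightarrow F_{\le a+3/4},
\]
the first composite is homotopic to the identity, since $\rho$ maps each face into itself. The second is homotopic to the inclusion, which crosses no critical value. Therefore $X_a\hookrightarrow F_{\le a+1/2}$ is a homotopy equivalence. For $a>T$ nothing changes on either side.

Choose the perturbation by Lemma~\ref{lem:effective}. Since $|F-F_0|\le C\eps(1+|x|)$ for a short $C$, we can do so while retaining \eqref{eq:rho}. Now apply Theorem~\ref{thm:flatten} to $F$ with $\delta=1/10$.
\end{proof}

\section{Computational Considerations}
\label{sec:computation}

\subsection{Prescribing a decision region}

To realize a subcomplex as a decision region, we fill in the rest of a cube with few additional critical faces.

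\begin{lemma}\label{lem:fill}
Let $f$ be a discrete Morse function on $X\subseteq I^q$ with values at most $T$, and let $v_0$ be a critical vertex. There is a discrete Morse function $\bar f$ on $I^{q+1}$ which agrees with $f$ on $X\times\{-1\}$ and exceeds $T$ elsewhere. Its critical faces are $(\sigma,-1)$ for $\sigma$ critical, and $(\sigma,0)$ for critical $\sigma\ne v_0$. A circuit for $\bar f$ can be built in polynomial time from $v_0$ and circuits for $X$ and $f$.
\end{lemma}

\begin{proof}
Set $h(v_0)=0$. For any other face $\sigma$ of $I^q$, let $l$ be the last coordinate in which it differs from $v_0$, and set $h(\sigma)=ql+\#\{i<l:\sigma_i=0\}$. This is a discrete Morse function which pairs the two possible values of $\sigma_l$, leaving only $v_0$ critical. With $T'=T+q^2+q+2$, define
\[
\begin{array}{ll}
\bar f(\sigma,-1)=f(\sigma) & \text{for }\sigma\in X,\\
\bar f(v_0,0)=T+1, &\\
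\bar f(\sigma,1)=T+1+h(\sigma) & \text{for all }\sigma,\\
\bar f(\sigma,0)=T'+f(\sigma) & \text{for }\sigma\in X,\ \sigma\ne v_0,\\
\bar f(\sigma,-1)=\bar f(\sigma,0)=T'+T+1+\dim\sigma & \text{for }\sigma\notin X.
\end{array}
\]
This function is monotone. The comparable faces of equal value are the two copies of the pairs of $f$, the pairs of $h$, the pair $(v_0,1)\subset(v_0,0)$, and the pairs in the last line.
\end{proof}

If $f$ has $c$ critical faces, Theorem~\ref{thm:universal} now gives a generic shallow Morse network with exactly $2c-1$ critical vertices and with $G_{\le T+1/2}\simeq X$. Changing the output bias moves this threshold to zero.

\subsection{Five critical vertices}

\begin{theorem}\label{thm:pspace}
The following problem is PSPACE-complete: given a generic shallow Morse network $G$ with exactly five critical vertices, together with their coordinates, decide whether $G_{\le0}$ is connected. It remains hard if the indices are $0,0,1,1,2$ and $G_{\le0}$ is known to be homotopy equivalent either to a point or to the disjoint union of a point and a circle.

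If there are fewer than five critical vertices, their indices and values determine the homotopy type of every decision region.
\end{theorem}

\begin{proof}
\textit{Membership.} By Lemma~\ref{lem:morse}, the question is whether the vertices and edges in $G_{\le0}$ form a connected graph. Vertices have short descriptions and adjacency is decidable in polynomial time, so Savitch's theorem applies. The conditions on the input can also be checked in polynomial space.

\textit{A clocked computation.} From an input to a polynomial-space machine we can construct distinct strings $c_0,c_{\rm yes},c_{\rm no}\in\{\pm1\}^q$ and circuits for a successor map $S$ on $\{\pm1\}^q$ and a nonnegative integer clock $\kappa$, as follows. A string encodes a configuration together with a countdown. Accepting configurations are sent to $c_{\rm yes}$; rejecting, expired and malformed ones are sent to $c_{\rm no}$. These two strings are fixed by $S$, and $\kappa(S(c))<\kappa(c)$ for all other $c$. The orbit of the initial string $c_0$ ends at $c_{\rm yes}$ exactly when the input is accepted. By renaming strings, we may assume that $c_0$ and $c_{\rm no}$ differ in one bit.

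\textit{A forest in the cube.} Give each vertex $(p,c,c')$ of $I^{2q+1}$ an outgoing edge by these rules.
\begin{itemize}
\item If $p=-1$, flip the first bit of $c'$ which differs from $S(c)$. If there is none, flip $p$, unless $c$ is $c_{\rm yes}$ or $c_{\rm no}$, in which case the vertex is a root.
\item If $p=1$, flip the first bit of $c$ which differs from $c'$. If there is none, flip $p$.
\end{itemize}
With $d_H$ the Hamming distance, put
\begin{align*}
f(-1,c,c')&=(2q+2)\kappa(c)+d_H(c',S(c)),\\
f(1,c,c')&=(2q+2)\kappa(c')+q+1+d_H(c,c').
\end{align*}
This strictly decreases along every outgoing edge. The edges therefore form a spanning forest with two roots, and $(-1,c,c')$ lies in the tree corresponding to the end of the orbit of $c$. Give each edge the value of its initial vertex.

Let $X$ be this forest together with the edge from $(-1,c_0,c_{\rm no})$ to $(-1,c_{\rm no},c_{\rm no})$, which is not in the forest. Give this edge a value larger than all others. Then $f$ is a discrete Morse function on $X$ with two critical vertices and one critical edge. If the input is accepted, $X$ is a tree. Otherwise the extra edge closes a cycle in one of the two trees. Lemma~\ref{lem:fill} and Theorem~\ref{thm:universal} produce the required network and its five critical vertices.

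\textit{Optimality.} High sublevel sets are contractible, so the number of critical vertices is odd. With one, every nonempty sublevel set is contractible. With three, the nonempty sublevel sets have in turn the homotopy types of a point, of $S^k$, and of a point, where $k$ is the index of the middle vertex.
\end{proof}

For these networks the gradient of \cite{BM} has five critical cells besides its base point, and each of its pairs can be found in polynomial time. Nevertheless, computing the boundary map of the Morse complex is PSPACE-hard. Unless $\mathrm{P}=\mathrm{PSPACE}$, no algorithm finds the Betti numbers of a decision region in time polynomial in the size of the network and the number of its critical cells.

\subsection{Unconditional obstructions}

The next two statements need no assumption from complexity theory.

\begin{corollary}
For every $q$ there is a generic shallow Morse network, of width and input dimension polynomial in $q$, which has exactly one critical vertex and has a vertex from which every descending edge path to the minimum uses at least $2^q/(q+1)-1$ edges.
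\end{corollary}

\begin{proof}
Let $X$ be the Gray code path through all vertices of $I^q$, from $v_0$ to $v_1$. Give each vertex its position on the path, starting from zero, and each edge the larger value of its endpoints. Only $v_0$ is critical. Apply Lemma~\ref{lem:fill} and Theorem~\ref{thm:universal}, taking the last three perturbation parameters small enough for \eqref{eq:interleave} to hold.

By \eqref{eq:interleave} and \eqref{eq:rho}, $\rho\pi$ maps $G_{\le T+1/2}$ into $X\times\{-1\}$, and it maps the minimum of $G$ to $(v_0,-1)$. The point $\iota(v_1,-1)$ lies in this sublevel set. Any descending path from it to the minimum therefore projects to a path through every vertex of $X$, so its first $q$ coordinates visit all $2^q$ open orthants. A segment meets at most $q+1$ of them. Finally, one descending segment joins $\iota(v_1,-1)$ to the lowest vertex of its cell.
\end{proof}

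In particular, no rule for the choices made in the construction of \cite{BM} keeps all gradient paths short.

\begin{corollary}
There is a constant $c$ such that no algorithm decides whether $G_{\le0}$ is simply connected, for generic shallow Morse networks $G$ with at most $c$ critical vertices.
\end{corollary}

\begin{proof}
Fix a finitely presented group with unsolvable word problem. The Adian--Rabin construction \cite[Section 3]{Miller} turns a word into a presentation which defines the trivial group exactly when the word is trivial. Its numbers $g$ of generators and $r$ of relators do not depend on the word.

Triangulate the presentation complex, with $q$ vertices. Its cubical subdivision is a subcomplex $X$ of $I^q$: for nonempty simplices $V\subseteq V'$, take the face equal to $1$ on $V$, to $0$ on $V'\setminus V$, and to $-1$ elsewhere. In each relator disk remove one open square, and collapse the other squares along a spanning tree of the dual graph. Choose a rooted spanning tree in the remaining connected graph. This gives a discrete Morse function with one critical vertex, $r$ critical squares and, by Euler characteristic, $g$ critical edges. Lemma~\ref{lem:fill} and Theorem~\ref{thm:universal} prove the claim with $c=2(g+r)+1$.
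\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The local regularity of generic ReLU networks makes their discrete gradients computable. We have used the same regularity to remove depth without creating a single critical vertex. Up to polynomial changes in width and input dimension, the Morse filtrations of coercive networks therefore do not distinguish one hidden layer from many. Moreover, a complete list of the critical vertices does not make their topology tractable.

The results have three limitations. We do not treat networks with unbounded decision regions, where perturbation creates new vertices near infinity. We have not optimized the polynomial bounds, and do not know whether a linear number of neurons suffices in Theorem~\ref{thm:flatten}. Finally, our weights span many orders of magnitude, so the open sets of parameters we obtain may be very small. Morse reduction may well be effective for typical networks, but a guarantee to that effect must use more than the number of critical cells.

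\end{document}
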